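# Tight Worst-Case Bounds for Branch-Reduce-and-Bound in Box-Constrained Mixed Monotonic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed monotonic programming (MMP) proves that a point is optimal up to a tolerance $\eta$ by covering the feasible set with boxes on which a given bounding function is small. The size $N$ of the smallest such cover measures the shortest proof that this function admits. Branch-reduce-and-bound (BRB) algorithms only produce boxes that do not overlap, and we determine the price of this restriction. For box-constrained problems in a fixed number $n\ge2$ of variables, BRB needs $\Theta(N^{(n+1)/2})$ iterations in the worst case, even if it starts from the optimum and makes every axis-parallel branching decision optimally. More generally, if the reduction step may use the bound to remove $\rho$ slabs from each box, the worst case is $\Theta(N^{n/2}+N^{(n+1)/2}/(\rho+1))$. Unlimited free reduction thus lowers the exponent by exactly $1/2$.

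We also limit what other algorithms can gain. For Lipschitz bounding functions and a nearly optimal starting point, a known covering technique needs $O(\log^{n-1}(1/\eta))$ evaluations per box of the smallest dyadic cover of tolerance $\eta/3$. We prove that, over general compact feasible sets, no randomized black-box algorithm improves the exponent $n-1$.

## I. Introduction

Global optimization is often used to confirm that the output of a fast heuristic is nearly optimal. Most of the work then consists of proving that no better point exists. Monotonic optimization builds such proofs from bounds on boxes [2], [3]. The MMP framework of Matthiesen, Hellings, Jorswieck, and Utschick [1] greatly enlarges the supply of these bounds. It passes them to a BRB algorithm that bisects a longest side and optionally shrinks both halves in a reduction step.

The experiments in [1] show large gains from better bounds and mixed results for the reduction step. A quantitative theory is left open in [1, Sec. V-A], where it is also argued that the usual rate of convergence [4] is too coarse for this purpose.

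A finer approach compares an algorithm with the shortest proof of optimality for the same instance. This has been successful in Lipschitz optimization [5]–[7], where plain subdivision is optimal up to a logarithmic factor under mild assumptions [6]. One might expect the same for MMP, at least with a good branching rule. However, an MMP bound can be small on long thin boxes that cross each other, and a subdivision has to break such boxes apart.

In this paper, we determine the worst-case cost of this effect for every amount of reduction (Theorem 1). Already for two variables, a proof with $N$ boxes can coexist with a need for $\Omega(N^{3/2})$ iterations. We then show that every black-box algorithm loses a polylogarithmic factor whose exponent grows with the dimension (Theorem 2).

The closest earlier work is by Abo Khamis, Ngo, Ré, and Rudra [8] on database joins. They show that verifying a cover by $N$ dyadic boxes takes about $N^{n/2}$ steps of geometric resolution in the worst case. This gives the exponent $n/2$ for bisection trees, the best previous lower bound we know of when the branching order is unrestricted. We raise it to the optimal value $(n+1)/2$, for arbitrary partitions into boxes. We also show that the exponent $n/2$ persists when arbitrarily long chains of reductions are free. Binary space partitions of *disjoint* boxes are studied in [10], [11]. In particular, tilings admit partitions of size $O(N^{(n+1)/3})$ [11], so overlap is essential to our example.

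Our contributions are the lower bounds. The accompanying upper bounds adapt the partition of Overmars and Yap [9] and the dyadic technique of [8]. Proofs are included for completeness.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. A box $B=[\boldsymbol r,\boldsymbol s]$ has sides $B_i=[r_i,s_i]$ of length $|B_i|$ and enlargements $B^\varepsilon=\prod_i[r_i-\varepsilon,s_i+\varepsilon]$. It is *dyadic* if each side has the form $[c2^{-a},(c+1)2^{-a}]$ with integers $a,c\ge0$. Boxes in a partition have disjoint interiors. Lipschitz constants refer to the maximum norm on $[0,1]^{2n}$. Asymptotic notation hides constants that depend only on $n$.

## II. Certificates in Mixed Monotonic Programming

Let $\mathcal D\subseteq[0,1]^n$ be nonempty and compact, and let

$$f^\star=\max_{\boldsymbol x\in\mathcal D}f(\boldsymbol x),\qquad f(\boldsymbol x)=F(\boldsymbol x,\boldsymbol x).\tag{P}$$

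As in [1], $F$ is *mixed monotonic* (MM): it is continuous, nondecreasing in its first argument, and nonincreasing in its second. Then $U([\boldsymbol r,\boldsymbol s])=F(\boldsymbol s,\boldsymbol r)$ bounds $f$ from above on $[\boldsymbol r,\boldsymbol s]$, and $U$ does not increase when a box shrinks. A feasible point is $\eta$-optimal if its value is at least $f^\star-\eta$.

**Definition 1.** A box $B\subseteq[0,1]^n$ is *prunable* at tolerance $\eta$ if $U(B)\le f^\star+\eta$. A *certificate* is a cover of $\mathcal D$ by prunable boxes. The smallest size of a certificate is $N(\eta)$, and the smallest size of a certificate of dyadic boxes is $N_{\rm d}(\eta)$.

All our examples use the $1$-Lipschitz MM function

$$e_B(\boldsymbol x,\boldsymbol y)=\max_{i\in[n]}\max\{x_i-s_i,\ r_i-y_i\},\qquad B=[\boldsymbol r,\boldsymbol s].$$

A box $[\boldsymbol y,\boldsymbol x]$ lies in $B^\varepsilon$ if and only if $e_B(\boldsymbol x,\boldsymbol y)\le\varepsilon$. Also, $e_{\{\boldsymbol z\}}(\boldsymbol y,\boldsymbol x)\le0$ if and only if $\boldsymbol y\le\boldsymbol z\le\boldsymbol x$.

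Given a maximizer and a smallest certificate, $N(\eta)+1$ evaluations of $F$ prove $\eta$-optimality. A standard adversary argument shows that essentially no shorter proof exists.

**Proposition 1.** A deterministic algorithm that accesses $F$ only by evaluations, and returns an $\eta$-optimal point for every MM function, makes at least $N(\eta)-1$ evaluations on every instance.

*Proof:* Count the output $\bar{\boldsymbol x}$ as one more query $(\bar{\boldsymbol x},\bar{\boldsymbol x})$. Suppose that some $\boldsymbol z\in\mathcal D$ lies in no queried prunable box. Choose $\theta>f^\star+\eta$ no larger than the bound of any queried box containing $\boldsymbol z$. For large $C$, the MM function $\max\{F(\boldsymbol x,\boldsymbol y),\,\theta-Ce_{\{\boldsymbol z\}}(\boldsymbol y,\boldsymbol x)_+\}$ agrees with $F$ on all queries. Its optimal value is at least $\theta>f(\bar{\boldsymbol x})+\eta$, so the algorithm fails on it. ∎

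Next, we describe BRB algorithms for $\mathcal D=[0,1]^n$. A *cut* divides a box into two *slabs* along a hyperplane $x_j=v$ through its interior. A *$\rho$-reduction* repeats the following at most $\rho$ times: cut the box and discard one slab, which must be prunable. For $\rho=\infty$, any finite number of repetitions is allowed.

**Definition 2.** A *run* starts with the list $\{[0,1]^n\}$. Each iteration cuts one listed box, applies a $\rho$-reduction to both parts, and lists the results in its place. The run is complete when all listed boxes are prunable. The smallest number of iterations of a complete run is $T_\rho(\eta)$.

This allows every selection rule and every axis-parallel branching rule. It also grants an optimal incumbent from the start, since a test $U\le\gamma+\eta$ with an incumbent value $\gamma\le f^\star$ only accepts prunable boxes.

Without reduction, [1, Alg. 1] has $\rho=0$. The procedure in [1, Sec. III-B] moves each of the $2n$ facets once, across a slab with $U\le\gamma$, so it has $\rho=2n$. Repeating that procedure arbitrarily often is covered by $\rho=\infty$.

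## III. The Worst Case of Branch-Reduce-and-Bound

**Theorem 1.** Let $n\ge2$, $\mathcal D=[0,1]^n$, and $\rho\in\{0,1,\dots,\infty\}$.

(a) For every MM function and every $\eta>0$, with $k=\lceil\sqrt{N(\eta)}\rceil$,

$$T_\rho(\eta)\le3^n\,n!\,k^n\Big(1+\frac{k}{\rho+1}\Big).$$

(b) For every integer $q\ge1$, there is a piecewise linear $1$-Lipschitz MM function, independent of $\rho$, with $N(0)\le3n^3q^2$ such that, for all $0<\eta\le1/(32nq^3)$,

$$T_\rho(\eta)\ge\max\Big\{\frac{q^{n+1}}{2^{n-1}(\rho+1)},\ \frac{q^n}{(4n+2)\,4^{n+1}}\Big\}.$$

Taking $q=\lfloor\sqrt{N/(3n^3)}\rfloor$ shows that, for $N\ge 3n^3$, the worst case over all instances and tolerances with $N(\eta)\le N$ is

$$\Theta\Big(N^{n/2}+\frac{N^{(n+1)/2}}{\rho+1}\Big).\tag{1}$$

### A. The Upper Bound

*Proof of Theorem 1(a):* We follow [9]. Fix a smallest certificate. In each coordinate, sort the at most $2k^2$ endpoints of its boxes and mark every $k$th one. This gives at most $2k$ marks, and an open interval without marks contains fewer than $k$ endpoints.

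Subdivide the cube in stages $i=1,\dots,n$. In stage $i$, cut each current cell $C$ along coordinate $i$ at all marks. Also cut it at both $i$th endpoints of every certificate box that has, for some $j<i$, a $j$th endpoint in the interior of $C_j$. There are at most $(i-1)k$ such boxes, so $C$ yields at most $2ik+1\le3ik$ cells. In the end there are at most $3^nn!\,k^n$ cells.

Consider a final cell $C$. Say that a certificate box has *type* $i$ if its $j$th side contains $C_j$ for all $j\ne i$. By construction, no certificate box has endpoints in the interiors of two different sides of $C$. Hence every certificate box that meets the interior of $C$ has a type.

For some $i$, the $i$th sides of the type-$i$ boxes cover the interior of $C_i$. Otherwise, choosing an uncovered value in each coordinate would give a point in no certificate box. Cutting $C_i$ at the endpoints in its interior therefore divides $C$ into at most $k$ prunable pieces.

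Form groups of at most $\rho+1$ consecutive pieces, using at most $1+k/(\rho+1)$ groups, and cut only between groups. A $\rho$-reduction turns each group into one prunable piece. The number of iterations is at most the total number of groups. ∎

### B. The Hard Instance

For a finite cover $\mathscr B$ of $[0,1]^n$ by sub-boxes, let

$$F(\boldsymbol x,\boldsymbol y)=\min_{B\in\mathscr B}e_B(\boldsymbol x,\boldsymbol y).\tag{2}$$

The objective $f$ is the smallest signed maximum-norm distance to a box of $\mathscr B$, and (2) is the representation given by the rules of [1, Sec. II]. We have $f^\star=f(\boldsymbol 0)=0$ and $N(0)\le|\mathscr B|$. A box is prunable if and only if it lies in $B^\eta$ for some $B\in\mathscr B$.

In the plane, our cover resembles a street map. There are $q$ streets in each direction, each made of $q$ lanes, with $q^2$ small squares between them. At each of the $q^2$ crossings, a partition has to interrupt about $q$ lanes. In higher dimensions, the pigeonhole principle lets $O(q^2)$ boxes fill the space between the streets. Additional barriers stop long chains of reductions.

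Divide $[0,1]$ into $q$ equal *periods*, numbered $a=0,\dots,q-1$. Divide each period into $q+2n-2$ closed *slots* of width $\omega=1/(q(q+2n-2))$. The slots carry distinct labels, in the same order in every period: $n-1$ *room* labels, $q$ *lane* labels, and $n-1$ *barrier* labels. The *core* of a slot is its middle half. The assumption on $\eta$ implies

$$\eta\le\omega/(16q).\tag{3}$$

Let $\varphi(\sum_tb_t2^t)=\sum_tb_t2^{-t-1}$, with $b_t\in\{0,1\}$, be the van der Corput sequence. We use the following property.

(V) Among any $\kappa$ consecutive integers $a\ge0$, some $\varphi(a)$ lies in any given subinterval of $[0,1]$ of length at least $4/\kappa$.

Indeed, if $2^t\le\kappa<2^{t+1}$, the subinterval contains some $[c2^{-t},(c+1)2^{-t})$. The value $\varphi(a)$ lies there exactly when the last $t$ bits of $a$ have a prescribed value.

The cover $\mathscr B$ consists of three kinds of boxes. Coordinates that are not mentioned range over $[0,1]$.

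1. *Lanes:* $\{x_i\in I\}$, for each $i$ and each lane slot $I$.
2. *Rods:* $\{x_i\in I,\ x_j\in I'\}$, for all $i<j$ and all room slots $I,I'$ with the same label.
3. *Bricks:* Let $I$ be the $d$th barrier slot of period $a$, let $i\in[n]$, and let $j\equiv i+d\pmod n$. Cut the barrier $\{x_i\in I\}$ along coordinate $i$ at the midpoint of $I$. Cut both halves along coordinate $j$ at the *joints* of this barrier, which are the points at relative position $\varphi(a)$ in the cores of all room slots. The resulting boxes are the bricks.

These boxes cover the cube. A point with a coordinate in a lane or barrier slot lies in a lane or brick. Otherwise, two of its $n$ coordinates share one of the $n-1$ room labels, and it lies in a rod. Moreover,

$$|\mathscr B|=nq^2+\tbinom n2(n-1)q^2+2n(n-1)q\big((n-1)q+1\big)\le3n^3q^2.$$

### C. A Signed Measure

Volume cannot prove the lower bound, because prunable boxes are large. We use a signed measure whose mass cancels along long sides. Such dual weightings are standard for partition problems [12]. Ours starts from the locally consistent distributions used in Sherali–Adams lower bounds for the pigeonhole principle [13].

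For $J\subsetneq[n]$, let $\mu_J$ be the uniform distribution on assignments of distinct room labels to the coordinates in $J$. Its marginal on $J'\subseteq J$ is $\mu_{J'}$. Let $\lambda$ be the uniform distribution on lane labels. On label vectors $\boldsymbol u=(u_1,\dots,u_n)$, define

$$w=\sum_{J\subsetneq[n]}(-1)^{n-1-|J|}\ \mu_J\otimes\lambda^{\otimes([n]\setminus J)}.\tag{4}$$

**Lemma 1.**

(i) The marginal of $w$ on every $J\subsetneq[n]$ is $\mu_J$. In particular, $w$ has total mass $1$.

(ii) $w(\boldsymbol u)=0$ if $\boldsymbol u$ contains a barrier label or two equal room labels.

(iii) The positive part of $w$ has mass at most $2^{n-1}$. On vectors with a prescribed lane label in a prescribed coordinate, it has mass at most $2^{n-2}/q$.

*Proof:* Sum out coordinate $j$ in (4). The terms for $J\subsetneq[n]\setminus\{j\}$ and $J\cup\{j\}$ cancel, leaving $\mu_{[n]\setminus\{j\}}$. This gives (i). Claim (ii) holds for each term. For (iii), there are $2^{n-1}$ positive terms. Of these, $2^{n-2}$ have $i\notin J$ for a given $i$, and each of those assigns mass $1/q$ to a given lane label in coordinate $i$. ∎

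For a label $u$, let $\nu_u$ spread mass $1$ uniformly over each of the $q$ cores with label $u$. Define

$$\sigma=\sum_{\boldsymbol u}w(\boldsymbol u)\ \nu_{u_1}\otimes\dots\otimes\nu_{u_n}.$$

This measure has a density, so it is additive over partitions, and $\sigma([0,1]^n)=q^n$. By periodicity, every interval $I\subseteq[0,1]$ satisfies

$$\lfloor q|I|\rfloor\le\nu_u(I)\le\lfloor q|I|\rfloor+1.\tag{5}$$

Given a box $R$ and numbers $\kappa_1,\dots,\kappa_n$, write $\nu_u(R_j)=\kappa_j+\theta_j(u)$. Expanding the product and using Lemma 1(i) gives

$$\sigma(R)=\sum_{\boldsymbol u}w(\boldsymbol u)\prod_{j\in[n]}\theta_j(u_j)+\sum_{J\subsetneq[n]}\Big(\prod_{j\notin J}\kappa_j\Big)\,\mathbb E_{\mu_J}\prod_{j\in J}\theta_j(u_j).\tag{6}$$

**Lemma 2.** Every prunable box $R$ satisfies $\sigma(R)\le2^{n-2}/q$. Hence every partition of the cube into prunable boxes has at least $q^{n+1}/2^{n-2}$ members.

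*Proof:* Let $R\subseteq B^\eta$ with $B\in\mathscr B$. If $B_i$ lies in a slot, then $R_i$ meets no core of another slot, by (3). If $B$ is a rod or a brick, Lemma 1(ii) therefore gives $\sigma(R)=0$.

Let $B$ be a lane in coordinate $i$. Put $\kappa_i=0$ and $\kappa_j=\lfloor q|R_j|\rfloor$ for $j\ne i$. All $\theta_j$ then take values in $[0,1]$, and $\theta_i$ vanishes except at one lane label. In the second sum of (6), terms with $i\notin J$ vanish because $\kappa_i=0$. Terms with $i\in J$ vanish because $\mu_J$ uses only room labels. The first sum is at most $2^{n-2}/q$ by Lemma 1(iii). ∎

### D. The Reduction Step

To handle large $\rho$, we identify sets that no reduction can remove. Choose a point $\boldsymbol z$ such that:

- $z_i$ is the midpoint of a barrier slot;
- the other $n-1$ coordinates lie in cores of room slots with distinct labels;
- $z_j$ is a joint of that barrier, where $j$ is the coordinate of its joints.

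We call

$$Z=\{\boldsymbol x:\ |x_i-z_i|\le2\eta,\ |x_j-z_j|\le2\eta,\ x_l=z_l\text{ for }l\ne i,j\}$$

a *blocking square*.

**Lemma 3.** If a box contains a blocking square $Z$, it still contains $Z$ after any reduction.

*Proof:* Suppose that a prunable slab $S\subseteq B^\eta$ of a box containing $Z$ meets $Z$. Each coordinate of each point of $Z$ has distance at least $\omega/4-2\eta>\eta$ from the ends of its slot. The labels of these slots rule out all lanes and rods, so $B$ is a brick of the barrier that defines $Z$.

Thus $z_i$ is not interior to $B_i$, and $z_j$ is not interior to $B_j$. It follows that $S_l\not\supseteq[z_l-2\eta,z_l+2\eta]$ for both $l=i$ and $l=j$. This is impossible, since a slab differs from its parent box in only one side. ∎

**Lemma 4.** Every box $R\subseteq[0,1]^n$ with $\sigma(R)>4^{n+1}$ contains a blocking square in its interior.

*Proof:* Use (6) with $\kappa_l=(\lfloor q|R_l|\rfloor-1)_+$. By (5), $0\le\theta_l\le2$, so the first sum is at most $2^{2n-1}$. All terms of the second sum are nonnegative. For each $i$, those with $i\notin J$ add up to

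$$\kappa_i\,\mathbb E_{\mu_{[n]\setminus\{i\}}}\prod_{l\ne i}\nu_{u_l}(R_l).$$

Since $4^{n+1}\ge2^{2n-1}+2n3^n$, there are an index $i$ and distinct room labels $(u_l)_{l\ne i}$ with

$$\kappa_i\prod_{l\ne i}\nu_{u_l}(R_l)>2\cdot3^n.\tag{7}$$

In particular, $\kappa_i\ge1$, and $R_i$ contains $\kappa_i$ consecutive whole periods. Let $\xi=\nu_{u_j}(R_j)$ be the largest of the $n-1$ factors in the product. Each of those periods has a barrier with joints in coordinate $j$. For $l\ne i,j$, choose $z_l$ in the interior of $R_l$ and in a core with label $u_l$.

It remains to find a joint $z_j\in R_j$ of one of these $\kappa_i$ barriers that has label $u_j$ and is more than $2\eta$ from the ends of $R_j$.

If $\xi\ge3$, then $R_j$ meets at least three cores with label $u_j$. It contains the whole slot of a middle one, so any of the barriers works.

If $\xi<3$, then (7) gives $\kappa_i\xi>18$. The interval $R_j$ either contains a whole core with label $u_j$ or meets at most two such cores. In both cases it covers a fraction at least $\xi/3>6/\kappa_i$ of one of them. Trim a fraction $1/\kappa_i$ of the core from each end of the covered part. By (V), the remainder contains a joint of one of the barriers. Its distance from the ends of $R_j$ is at least $\omega/(2\kappa_i)\ge\omega/(2q)>2\eta$. ∎

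*Proof of Theorem 1(b):* Consider a complete run with $T$ iterations. The cube is not prunable, so $T\ge1$. The discarded slabs and the final list partition the cube into at most $2(\rho+1)T$ prunable boxes. Lemma 2 gives the first bound.

For the second bound, consider one of the $2T$ reductions, which replaces a box $M$ by $M'$. The removed region is a union of at most $2n$ boxes whose interiors are disjoint from each other and from $M'$. By Lemma 3, none of them contains a blocking square in its interior. By Lemma 4, each has $\sigma$-mass at most $4^{n+1}$. The same holds for the at most $2T$ boxes in the final list, by Lemma 2. Hence $q^n\le2T(2n+1)4^{n+1}$. ∎

### E. Examples

*1) Longest-side bisection:* The particular branching rule of [1, Alg. 1] admits no bound in terms of $N$ when $n\ge3$. Use (2) with the four boxes obtained by cutting the cube at $x_1=1/3$ and $x_2=1/3$. Let $\eta<1/3$, and choose $t$ with $3\eta<2^{-t}\le6\eta$.

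The point $1/3$ divides every dyadic interval containing it in the ratio $1:2$ or $2:1$. Thus, if the first two sides of a dyadic box contain $1/3$ and have length at least $2^{-t}$, neither the box nor any of its slabs is prunable. The algorithm must create and branch all $2^{t(n-2)}$ cubes of this kind with side $2^{-t}$. It needs at least $(6\eta)^{-(n-2)}$ iterations for every $\rho$, although $N(0)\le4$.

*2) Growing dimension:* With $q=8$, Theorem 1(b) gives $N(0)\le192n^3$ and $T_\infty(\eta)\ge2^n/(16n+8)$ for $\eta\le2^{-14}/n$.

*3) Slotted ALOHA:* The hard instance can be realized in the model of [1, Sec. IV-F] with $2n$ users and a specially chosen utility. Take unit link rates and no rate constraints. Let user $k\le n$ interfere with user $n+k$, with no other interference. The rate representations are then $x_k$ and $x_{n+k}(1-y_k)$.

Choose the nondecreasing utility $(\boldsymbol a,\boldsymbol b)\mapsto F(\boldsymbol a,\boldsymbol 1-\boldsymbol b)$, where $\boldsymbol a$ and $\boldsymbol b$ hold the first and last $n$ rates. The optimal value is $0$, and the boxes $B\times[0,1]^n$ with $B\in\mathscr B$ form a certificate. If a box meets the face on which the last $n$ variables equal $1$, its bound is that of its projection onto the first $n$ coordinates. Applying the counting above to these projections gives the same lower bounds.

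## IV. Algorithms with Overlapping Boxes

We now allow any compact $\mathcal D$, assumed known to the algorithm, and count evaluations of $F$.

### A. A Covering Algorithm

The polynomial loss in (1) can be avoided in this count. The idea, taken from [8], is that a point lies in few dyadic boxes and every grid-aligned box is a union of few dyadic boxes.

> **Algorithm A (Covering).**
>
> **Step 0 (Initialization).** Given $\bar{\boldsymbol x}\in\mathcal D$, set $\gamma=f(\bar{\boldsymbol x})$, $L=\lceil\log_2(3/\eta)\rceil$, and $\mathscr C=\emptyset$.
>
> **Step 1 (Selection).** If $\mathscr C$ covers $\mathcal D$, return $\bar{\boldsymbol x}$. Otherwise, pick an uncovered $\boldsymbol z\in\mathcal D$.
>
> **Step 2 (Incumbent).** If $f(\boldsymbol z)>\gamma$, set $\bar{\boldsymbol x}=\boldsymbol z$ and $\gamma=f(\boldsymbol z)$.
>
> **Step 3 (Covering).** Add to $\mathscr C$ all dyadic sub-boxes of the cube that contain $\boldsymbol z$, have all sides of length at least $2^{-L}$, and satisfy $U\le\gamma+\eta$. Go to Step 1.

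**Proposition 2.** Let $n\ge2$, let $0<\eta\le1$, and let $F$ be $1$-Lipschitz. Algorithm A returns an $\eta$-optimal point. If the starting point is $\eta/3$-optimal, the number of evaluations is

$$O\big(\min\{L^{n-1}N_{\rm d}(\eta/3),\ L^{2n-1}N(\eta/3)\}\big).$$

*Proof:* A dyadic cube of side $2^{-L}$ containing $\boldsymbol z$ has $U\le f(\boldsymbol z)+\eta/3$. Every round therefore adds a new such cube, and the algorithm stops. The final cover proves $f^\star\le\gamma+\eta$.

At most $2^n$ of these cubes contain $\boldsymbol z$. The dyadic boxes containing one of them form an array indexed by $\{0,\dots,L\}^n$, on which $U$ is monotone in each index. Fix $n-2$ indices. A staircase walk, in which each evaluation settles the rest of a row or column, classifies the remaining two-dimensional array with at most $2L+1$ evaluations. Hence a round costs $O(L^{n-1})$ evaluations.

Take a certificate of tolerance $\eta/3$. Enlarge each of its boxes to a union of grid cubes by moving each facet by at most $2^{-L}$. The enlarged boxes satisfy $U\le f^\star+2\eta/3\le\gamma+\eta$. Dyadic boxes remain dyadic, and every other box splits into at most $(2L)^n$ dyadic boxes. In each round, $\boldsymbol z$ lies in one of these dyadic boxes, which is then added for the first time. This bounds the number of rounds. ∎

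On the instance of Theorem 1(b), with $\eta=1/(32nq^3)$ and starting point $\boldsymbol 0$, Algorithm A makes $O(q^2\log^{2n-1}q)$ evaluations. Every BRB run with the reduction of [1] needs $\Omega(q^{n+1})$ iterations.

### B. A Lower Bound for All Algorithms

Call a randomized algorithm *correct* for $(\mathcal D,\eta)$ if it accesses $F$ only by evaluations and, for every $1$-Lipschitz MM function, returns an $\eta$-optimal point with probability at least $2/3$. It may query any pair $\boldsymbol x,\boldsymbol y\in[0,1]^n$, ordered or not.

**Theorem 2.** Fix $n\ge2$, and let $\eta=2^{-L}$ for a sufficiently large integer $L$. There is a finite set $\mathcal D$ such that every correct algorithm makes, in expectation,

$$\Omega\Big(N_{\rm d}(0)\,\frac{L^{n-1}}{(\log L)^{n+1}}\Big)$$

evaluations on some $1$-Lipschitz MM function with $f\equiv0$ and $N_{\rm d}(0)<\infty$. For $n\ge4$ and $\mathcal D=[0,1]^n$, the same holds with the factor $L^{n-3}/(\log L)^{n-1}$.

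Since $f\equiv0$, every starting point is optimal, and Proposition 2 applies to these instances. Its exponent $n-1$ is therefore best possible. The proof hides a certificate among boxes of equal volume with small pairwise intersections. Such families are familiar from lower bounds for range searching [14].

*Proof:* Put

$$g=\lceil n\log_2L\rceil,\qquad m=\lfloor L/(2g)\rfloor,\qquad\ell=gm,\qquad\tau=2^{1-\ell-g}.$$

A *shape* is a vector $\boldsymbol a$ of $n$ nonnegative multiples of $g$ with sum $\ell$. There are $h=\binom{m+n-1}{n-1}=\Theta((L/\log L)^{n-1})$ shapes. A *candidate* is a dyadic sub-box of the cube with side lengths $2^{-a_i}$ for some shape. For large $L$,

$$\max\{8n\eta,\ 2^{-n\ell}\}\le\tau\le2^{1-\ell}/h\le2^{-\ell}.$$

All volumes below are measured inside the unit cube, where lengthening every side of a box by $\delta$ adds at most $n\delta$ to its volume.

For distinct candidates $B$ and $C$, we have

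$$\operatorname{vol}(B^{2\eta}\cap C^{2\eta})\le2^{-\ell-g}+4n\eta\le\tau.\tag{8}$$

Indeed, different shapes satisfy $\sum_i\max\{a_i,a_i'\}\ge\ell+g$. For equal shapes, the intersection is empty or has a side of length at most $4\eta$.

*Feasible set.* We need a probability measure $\pi$ on $\mathcal D$ with $\pi(A)\le\operatorname{vol}(A)+\tau$ for all boxes $A$. By Halton's theorem [15], for every $M\ge2$ there is an $M$-point set whose uniform measure differs from volume by $O((\log M)^n/M)$ on every box. For the first claim, take this set with $M=\lceil L^{n+1}/\tau\rceil$. For the second, let $\pi$ be volume and put $M=2^{n\ell}$.

In both cases, $\mathcal D$ is covered by at most $M$ dyadic cubes of side $2^{-\ell}$. Put $\beta=\ln(M2^{-\ell})$. Then $\beta=\Theta(\log L)$ in the first case and $\beta=\Theta(L)$ in the second. In both, $1\le\beta\le h$ for large $L$.

*Random instance.* Include each candidate in a family $\mathscr P$ independently with probability $\beta/h$. With $v(\boldsymbol x,\boldsymbol y)=\prod_i(x_i-y_i)_+$, define

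$$F=\min\Big\{2\eta,\ \frac{(v-\tau)_+}{2n},\ \min_{B\in\mathscr P}(e_B)_+\Big\}.$$

This is a $1$-Lipschitz MM function with $f\equiv0$. We have $U=0$ on all members of $\mathscr P$ and on all cubes of side $2^{-\ell}$.

Each of the cubes covering $\mathcal D$ lies in $h$ candidates, so it lies in no member of $\mathscr P$ with probability at most $e^{-\beta}$. These remaining cubes and $\mathscr P$ form a dyadic certificate. Therefore

$$\mathbb E\,N_{\rm d}(0)\le\beta2^\ell+Me^{-\beta}\le2\beta2^\ell.\tag{9}$$

*Information per query.* Let $Q$ be the number of queries of a correct algorithm on $F$. We may assume $\mathbb EQ<\infty$. A query with $v\le\tau$ always returns $0$. A query with $v>\tau$ describes a box, which by (8) lies in $B^{2\eta}$ for at most one candidate $B$. The answer depends on $\mathscr P$ only through the membership of this candidate.

Expose that membership when it is first needed, and call a positive outcome a *hit*. Each query exposes at most one new independent choice. Hence the expected number of hits is at most $(\beta/h)\,\mathbb EQ$.

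*Coverage.* Count the output $\bar{\boldsymbol x}$ as an additional query $(\bar{\boldsymbol x},\bar{\boldsymbol x})$. Let $W$ be the union of the possibly empty boxes

$$A(\boldsymbol x,\boldsymbol y)=\prod_i[y_i-2\eta,\ x_i+2\eta]$$

over all queries with $F(\boldsymbol x,\boldsymbol y)<2\eta$. For $\boldsymbol z\in\mathcal D$, the function

$$F^{\boldsymbol z}(\boldsymbol x,\boldsymbol y)=\max\big\{F(\boldsymbol x,\boldsymbol y),\ 2\eta-e_{\{\boldsymbol z\}}(\boldsymbol y,\boldsymbol x)_+\big\}$$

is MM, is $1$-Lipschitz, and has optimal value $2\eta$. If $\boldsymbol z\notin W$, it agrees with $F$ on all queries. With the same random choices, the algorithm then returns a point of value $0$ on $F^{\boldsymbol z}$ and fails. Thus $\Pr[\boldsymbol z\in W]\ge2/3$ for every $\boldsymbol z\in\mathcal D$, and $\mathbb E\,\pi(W)\ge2/3$.

Now consider a query that contributes to $W$. If $v<\tau+4n\eta$, then $\operatorname{vol}(A)\le\tau+8n\eta$, so $\pi(A)\le3\tau$. Otherwise, $A\subseteq B^{4\eta}$ for a candidate $B$ that was hit, and $\pi(B^{4\eta})\le2^{-\ell}+8n\eta+\tau\le3\cdot2^{-\ell}$. Consequently,

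$$\frac23\le3\tau(\mathbb EQ+1)+3\cdot2^{-\ell}\,\frac\beta h\,\mathbb EQ\le\frac{9\beta}{2^\ell h}(\mathbb EQ+1).$$

For large $L$, this gives $\mathbb EQ\ge2^\ell h/(20\beta)$. By (9), some realization of $\mathscr P$ satisfies

$$\mathbb E[Q\mid\mathscr P]\ge\frac{h}{40\beta^2}\,N_{\rm d}(0).$$

Substituting the orders of $h$ and $\beta$ proves both claims. ∎

## V. Discussion

For box-constrained problems in fixed dimension, (1) is the limit of what branching, selection, and bound-based reduction can achieve in the worst case. Optimal branching gives the exponent $(n+1)/2$. One pass of the reduction of [1] leaves this exponent unchanged. Removing about $\sqrt N$ slabs per box lowers it to $n/2$, and removing more gives no further improvement in the order of growth. Allowing boxes to overlap replaces the polynomial loss in evaluations by a polylogarithmic one, provided the bound is Lipschitz and a good incumbent is available.

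These results take the representation $F$ as given, and the hard instances are constructed for the purpose. We do not claim that the same gaps arise for the sum-rate or energy-efficiency bounds of [1]. Proposition 2 also does not count the work of finding a good incumbent or of locating uncovered points.

Two gaps remain in the black-box setting. Relative to dyadic certificates, the optimal exponent of $\log(1/\eta)$ is $n-1$ for general feasible sets, but under box constraints we only place it between $n-3$ and $n-1$. Relative to arbitrary certificates on general feasible sets, it lies between $n-1$ and $2n-1$.
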